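# A Short Proof of the Dual Characterization of Set Containments with Strict Convex Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goberna, Jeyakumar and Dinh characterized containments of evenly convex sets by means of a Farkas lemma for consistent, possibly infinite, systems of strict linear inequalities in $\mathbb R^n$. We prove this lemma at full strength, directly from the definition of the evenly convex hull. The proof is a single rescaling, and it uses no separation theorem, limit or case distinction. Standard facts on conjugate functions then give containment criteria and existence theorems for convex systems whose strict constraints are real-valued and whose weak constraints are proper and lower semicontinuous.

**Key words:** Set containment, strict inequalities, Farkas lemma, evenly convex hull, dual cones, existence theorems.

## 1 Introduction

We ask when the set

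$$F=\{x\in\mathbb R^n\mid f_t(x)<0,\ t\in S;\ \ f_t(x)\le 0,\ t\in W\}\tag{1.1}$$

is contained in

$$G=\{x\in\mathbb R^n\mid g_i(x)<0,\ i\in I_1;\ \ g_i(x)\le0,\ i\in I_2;\ \ h_j(x)\ge 0,\ j\in J\}.\tag{1.2}$$

The index sets are arbitrary and disjoint. Throughout, the functions indexed by $S$, $I_1$ and $J$ are real-valued and convex. Those indexed by $W$ and $I_2$ are proper, convex and lower semicontinuous (lsc), and may take the value $+\infty$.

Mangasarian [9] and Jeyakumar [7] studied such containments without strict inequalities. Goberna, Jeyakumar and Dinh [5] admitted strict inequalities by introducing the strict dual cone $K^<(F)$, which consists of all pairs $(a,b)$ such that $a'x<b$ on $F$. Their central result [5, Proposition 5.4] computes this cone: if $F=\{x\mid a_t'x<b_t,\ t\in S\}$ is nonempty, then

$$K^<(F)=\operatorname{eco}\,\mathbb R_{++}\{(a_t,b_t),\ t\in S;\ (0_n,1)\},\tag{1.3}$$

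where eco is the evenly convex hull. Their formulas for intersections and for convex constraints rest on (1.3). Later work treats cone-convex [1] and quasiconvex [11] constraints. For evenly convex sets in general, see [2, 8].

The proof of (1.3) in [5] looks for a hyperplane through the origin and a given exterior point that misses the generated cone. For this it uses a description of the hull by exposed faces, taken from [6], and distinguishes two cases. The opposite inclusion passes through the dual cone of the closure of $F$. The convex version [5, Corollary 5.3] also needs a conjugate formula from [7] and a topological characterization of the dual cones of open sets.

We avoid these steps, because the hyperplane need not pass through the origin. Once the origin of $\mathbb R^n$ is feasible, all constraints can be scaled to have the same right-hand side as the inequality being tested. The last coordinate of the hyperplane's normal then cancels, and the other coordinates give an explicit feasible point that violates the inequality.

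The closest earlier idea is Fenchel's polarity for evenly convex sets containing the origin [3] (see also [4]). Our final normalization is the usual one in the proof of that bipolar theorem, carried out here in a cross-section of the cone. The theorem (1.3) is due to [5], and our contribution is the shorter derivation. The comparison above is with [5]; we were not able to consult the proofs in [1, 2].

Section 2 fixes notation. Section 3 contains the proof of (1.3), and Section 4 applies it to convex constraints. Section 5 derives the existence theorems and the criterion for $F\subset G$. The stability questions of [5, Section 4] are not considered.

## 2 Preliminaries: Strict Linear Representations

For $v=(a,b)\in\mathbb R^{n+1}$ and $x\in\mathbb R^n$, put $v[x]:=a'x-b$. The vector $e:=(0_n,1)$ satisfies $e[x]=-1$ for every $x$. We write $\mathbb R_+Y$ and $\mathbb R_{++}Y$ for the sets of nonnegative and positive multiples of elements of $Y$, and $\operatorname{coneco}Y$ for the convex cone generated by $Y$ and the origin.

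A set is **evenly convex** if it is an intersection of open halfspaces, the empty intersection being the whole space. The **evenly convex hull** $\operatorname{eco}Y$ is the intersection of all open halfspaces containing $Y$. For $Y\neq\emptyset$, this definition says that

$$z\notin\operatorname{eco}Y\iff\text{there is a vector }u\text{ with }u'v<u'z\text{ for all }v\in Y.\tag{2.1}$$

For $X\subset\mathbb R^{n+1}$ and $F\subset\mathbb R^n$, define

$$\operatorname{sol}X:=\{x\mid v[x]<0,\ \forall v\in X\},\qquad K^<(F):=\{v\mid v[x]<0,\ \forall x\in F\}.$$

Thus

$$F\subset\operatorname{sol}X\iff X\subset K^<(F).\tag{2.2}$$

If $G$ is evenly convex, then $G=\operatorname{sol}X$ for some $X$, and so $G\subset\operatorname{sol}K^<(G)\subset\operatorname{sol}X=G$. Taking $K^<(G)$ for $X$ in (2.2) gives the criterion [5, (5.3)]:

$$F\subset G\iff K^<(G)\subset K^<(F).\tag{2.3}$$

It remains to compute the cones.

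## 3 Containments of Evenly Convex Sets

Adding $e$ to $X$ does not change $\operatorname{sol}X$, so part (ii) below is exactly (1.3). Part (i) is the strict case of [6, Theorem 3.1].

**Proposition 3.1** *Let $e\in X\subset\mathbb R^{n+1}$ and $F=\operatorname{sol}X$.*

*(i) $F\neq\emptyset$ if and only if $0_{n+1}\notin\operatorname{eco}X$.*

*(ii) If $F\ne\emptyset$, then $K^<(F)=\operatorname{eco}\mathbb R_{++}X$.*

**Proof.** (i) By (2.1), $0_{n+1}\notin\operatorname{eco}X$ means that some $(c,d)$ satisfies $c'\alpha<d\beta$ for all $(\alpha,\beta)\in X$. Since $e\in X$, this says that $d>0$ and $c/d\in F$.

(ii) The set $K^<(F)$ is the intersection of the open halfspaces $\{v\mid v[x]<0\}$, $x\in F$. Each of them contains $\mathbb R_{++}X$, so $K^<(F)\supset\operatorname{eco}\mathbb R_{++}X$.

For the converse we may assume that $0_n\in F$. Indeed, moving the origin to $x_0\in F$ transforms $X$ and $K^<(F)$ by the linear bijection $(\alpha,\beta)\mapsto(\alpha,\beta-\alpha'x_0)$, which fixes $e$ and commutes with $\operatorname{eco}\mathbb R_{++}$. All vectors in $X$ and $K^<(F)$ now have a positive last coordinate.

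Suppose that $(a,b)\in K^<(F)$ lies outside $\operatorname{eco}\mathbb R_{++}X$, and take $u=(c,d)$ as in (2.1). For $(\alpha,\beta)\in X$, apply (2.1) to $v=(b\alpha/\beta,\,b)\in\mathbb R_{++}X$. The terms $db$ cancel, leaving

$$b\,c'\alpha<\beta\,c'a\qquad\text{for all }(\alpha,\beta)\in X.\tag{3.1}$$

The choice $(\alpha,\beta)=e$ gives $c'a>0$. Hence $\bar x:=bc/(c'a)$ belongs to $F$, by (3.1). But $a'\bar x=b$, contradicting $(a,b)\in K^<(F)$. $\square$

Consistency cannot be dropped from (ii). Every inequality is a consequence of $\{x<0,\ -x<0\}$, whereas the corresponding hull lies in the halfplane $b>-1$.

We also note that the hyperplane through the origin sought in [5] need not exist. The point $-e$ is outside the hull, but a hyperplane through $0_{n+1}$ and $-e$ contains $e\in X$. This does not affect the truth of (1.3), and the proof above has no such exceptional points.

Proposition 3.1 applies to any strict linear representation of $F$ that contains $e$. Each dual cone formula therefore reduces to checking that a system has the right solution set. The first example is [5, Proposition 5.5].

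**Corollary 3.1** *Let $\{F_i,\ i\in I\}$ be a nonempty family of evenly convex sets with $F=\bigcap_iF_i\neq\emptyset$. Then $K^<(F)=\operatorname{eco}\bigcup_iK^<(F_i)$.*

**Proof.** The set $X=\bigcup_iK^<(F_i)$ contains $e$ and satisfies $\mathbb R_{++}X=X$ and $\operatorname{sol}X=F$. $\square$

## 4 Dual Cones of Convex Systems

Let $f$ be proper, convex and lsc, with conjugate $f^*(a)=\sup_x\{a'x-f(x)\}$. We use two textbook facts [10, Theorems 12.2, 23.4 and 23.5]. First, $f=f^{**}$, that is,

$$f(x)=\sup\{v[x]\mid v\in\operatorname{epi}f^*\}.\tag{4.1}$$

Second, if $f$ is real-valued, then it has a subgradient $a$ at each $x$, and the supremum is attained at $(a,f^*(a))$.

Since $v[x]\le0$ if and only if $(v+\varepsilon e)[x]<0$ for all $\varepsilon>0$, these facts give

$$\begin{aligned}\{x\mid f(x)\le0\}&=\operatorname{sol}(\operatorname{epi}f^*+\mathbb R_{++}e),\\ \{x\mid f(x)<0\}&=\operatorname{sol}(\operatorname{epi}f^*)\quad\text{if }f\text{ is real-valued.}\end{aligned}\tag{4.2}$$

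Associate with (1.1) the set

$$D:=\{e\}\cup\bigcup_{t\in S}\operatorname{epi}f_t^*\cup\bigcup_{t\in W}(\operatorname{epi}f_t^*+\mathbb R_{++}e).$$

**Proposition 4.1** *Let $F$ be given by (1.1), with $f_t$ real-valued and convex for $t\in S$, and proper, convex and lsc for $t\in W$. Then $F\ne\emptyset$ if and only if $0_{n+1}\notin\operatorname{eco}D$, and in that case*

$$K^<(F)=\operatorname{eco}\mathbb R_{++}D.$$

**Proof.** By (4.2), $F=\operatorname{sol}D$. Apply Proposition 3.1. $\square$

This one formula covers strict, weak and mixed systems. The next two corollaries recover the particular forms stated in [5, Corollary 5.3] and [5, Proposition 3.3]. Both use the fact that $e\in\operatorname{cl}(\mathbb R_+\operatorname{epi}f^*)$, which holds because $e=\lim_k(v+ke)/k$ for any $v\in\operatorname{epi}f^*$.

**Corollary 4.1** *If $W=\emptyset$, $S\ne\emptyset$ and $F\neq\emptyset$, then*

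$$K^<(F)=\operatorname{eco}\Big[\bigcup_{t\in S}\operatorname{cl}(\mathbb R_+\operatorname{epi}f_t^*)\setminus\{0_{n+1}\}\Big].$$

*If moreover $f_t(x)=a_t'x-b_t$ for all $t\in S$, the set in brackets may be replaced by $\operatorname{coneco}\{(a_t,b_t),\ t\in S;\ e\}\setminus\{0_{n+1}\}$.*

**Proof.** Let $X$ be the set in brackets, so that $e\in X=\mathbb R_{++}X$. By Proposition 3.1, it suffices to show that $\operatorname{sol}X=F$.

Since $F\ne\emptyset$, no $\operatorname{epi}f_t^*$ contains the origin. Hence $D\subset X$ and $\operatorname{sol}X\subset F$. Conversely, each $v\in X$ defines a nonzero affine function that is nonpositive on one of the open sets $\{x\mid f_t(x)<0\}$. Such a function is negative there, so $F\subset\operatorname{sol}X$.

The replacement set also contains $e$ and is invariant under positive scaling. Its solution set is $F$, because a nontrivial nonnegative combination of valid strict inequalities is a valid strict inequality. $\square$

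**Corollary 4.2** *Suppose that $S=\emptyset$, $W\neq\emptyset$ and $F\ne\emptyset$, and put $Q=\operatorname{coneco}\bigcup_{t\in W}\operatorname{epi}f_t^*$. Then*

$$K^\le(F):=\{v\mid v[x]\le0,\ \forall x\in F\}=\operatorname{cl}Q.$$

*If $F$ is also bounded, then $K^<(F)=\operatorname{int}Q$.*

**Proof.** By (4.1), $\operatorname{cl}Q\subset K^\le(F)$. The closed convex cone $\operatorname{cl}Q$ contains $D$, and it is evenly convex by the separation theorem. So it contains $K^<(F)$, by Proposition 4.1. If $v\in K^\le(F)$, then $v+\varepsilon e\in K^<(F)$ for all $\varepsilon>0$, whence $v\in\operatorname{cl}Q$.

If $F$ is bounded, it is compact, and $\sigma(a)=\max_{x\in F}a'x$ is continuous. Therefore

$$K^<(F)=\{(a,b)\mid\sigma(a)<b\}=\operatorname{int}K^\le(F)=\operatorname{int}Q,$$

the last equality holding because $Q$ is convex. $\square$

Corollaries 3.1 and 4.2 give [5, Corollary 5.4], apart from its formula for a closed halfspace $\{x\mid v[x]\le0\}$, where $v=(a,b)$ and $a\ne0_n$. This halfspace is $\operatorname{sol}X$ for $X=\mathbb R_+v+\mathbb R_{++}e$. The cone $X$ is evenly convex, being the intersection of $\operatorname{coneco}\{v,e\}$ with an open halfspace. By Proposition 3.1, it is the required dual cone.

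**Example 4.1** For $f(x)=\|x\|^2-1$ we have $f^*(a)=1+\|a\|^2/4$. The constraint $f(x)<0$ gives

$$\mathbb R_{++}D=\{(a,b)\mid\|a\|\le b\}\setminus\{0_{n+1}\},$$

and the constraint $f(x)\le0$ gives $\mathbb R_{++}D=\{(a,b)\mid\|a\|<b\}$. Both cones are evenly convex, so they are the strict dual cones of the open and the closed unit ball, respectively.

## 5 Existence Theorems and Applications to Set Containments

The existence theorems in [5] are written with Minkowski sums. They all follow from Proposition 3.1(i) by one choice of representation.

**Proposition 5.1** *Let $S\neq\emptyset$. For each $t\in S\cup W$, let $C_t\subset\mathbb R^{n+1}$ satisfy $f_t(x)=\sup_{v\in C_t}v[x]$ for all $x$, with the supremum always attained when $t\in S$. Put*

$$A=\bigcup_{t\in S}C_t,\qquad B=\{0_{n+1}\}\cup\bigcup_{t\in W}C_t.$$

*Then $F\neq\emptyset$ if and only if $0_{n+1}\notin\operatorname{eco}[(A+\mathbb R_+B)\cup\{e\}]$.*

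**Proof.** The inequality $v[x]+\lambda w[x]<0$ holds for all $\lambda\ge0$ exactly when $v[x]<0$ and $w[x]\le0$. Since $A$ and $B$ are nonempty, $F=\operatorname{sol}[(A+\mathbb R_+B)\cup\{e\}]$. Apply Proposition 3.1(i). $\square$

Singleton sets $C_t$ give [6, Theorem 3.1]. If $f_t=p_t-b_t$ with $p_t$ real-valued and sublinear, we may take $C_t=\partial p_t(0_n)\times\{b_t\}$. Doing so for every $t$ gives [5, Proposition 6.1]. Doing so for $t\in S$, with $C_t=\operatorname{epi}f_t^*$ for $t\in W$, gives [5, Proposition 6.2]. Allowing any compact $C_t$ for $t\in S$ gives [5, Proposition 6.3].

Those three propositions require the strict constraints to be globally Lipschitz, which excludes Example 4.1. By (4.1), the choice $C_t=\operatorname{epi}f_t^*$ is available for every real-valued convex $f_t$, so this restriction is unnecessary. We can therefore settle the containment problem as posed in Section 1.

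**Proposition 5.2** *Let $F\ne\emptyset$ and $G$ be given by (1.1) and (1.2). Assume that the functions indexed by $S$, $I_1$ and $J$ are real-valued and convex, and that those indexed by $W$ and $I_2$ are proper, convex and lsc. Then $F\subset G$ if and only if the following three conditions hold:*

*(i) $\operatorname{epi}g_i^*\subset\operatorname{eco}\mathbb R_{++}D$ for all $i\in I_1$;*

*(ii) $\operatorname{epi}g_i^*+\mathbb R_{++}e\subset\operatorname{eco}\mathbb R_{++}D$ for all $i\in I_2$;*

*(iii) $0_{n+1}\in\operatorname{eco}(D\cup\operatorname{epi}h_j^*)$ for all $j\in J$.*

**Proof.** By (2.2), (4.2) and Proposition 4.1, conditions (i) and (ii) say that the constraints indexed by $I_1$ and $I_2$ hold on $F$. Next, $h_j\ge0$ on $F$ exactly when adding $h_j(x)<0$ to (1.1) makes the system inconsistent. By Proposition 4.1, this is (iii). $\square$
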